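# The Exact Amount of Training for Learned Binary Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many training samples does a learned source coder need if its redundancy must meet a target except with probability $P_e$? For binary IID sources and $m$ samples, Høst-Madsen placed the best redundancy asymptotically between $z^2/(2m)$ and $b(P_e)z^2/(2m)$ nats, where $z=Q^{-1}(P_e/2)$. These bounds meet only as $P_e\to0$.

This paper closes the gap. For every $P_e\le10^{-3}$, redundancy $z^2/(2m)$ is achievable for every $m$. The optimum is $z^2/\big(2(m+c^*+o(1))\big)$ with $c^*=(1+z/\sqrt3)^2+1/6$, which asymptotically determines the required training to within one sample. No deterministic function of the number of ones attains even the first-order term. The paper also finds the error exponent in the large deviations regime.

## I. Introduction

A learned coder is fitted to training data once and is then used on new data without further updates. We study such frozen coders for binary IID sources, in the framework of Høst-Madsen [1]. The source has $P(X=1)=p$, and $q=1-p$. From a training sequence $x^m$ with $k$ ones, the learner forms an estimate $\hat p$. The resulting coder has redundancy $D(p\|\hat p)$ per symbol. We work in nats; division by $\ln2$ gives the units of [1].

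When redundancy is averaged over the training, its minimax value is $\frac1{2m}+o(\frac1m)$ [2], [3]. The criterion of [1] asks instead for a guarantee on the training sequence actually drawn. Say that an estimator *achieves* $a$ if
$$
\sup_{0\le p\le1}P_p\big(D(p\|\hat p)>a\big)\le P_e. \tag{1}
$$
Let $a(m,P_e)$ be the infimum of the achievable $a$ over all estimators, including randomized ones. In statistical terms this is a minimax quantile [4]. We write $\phi$, $\Phi$ and $Q=1-\Phi$ for the standard Gaussian density, CDF and tail, and put
$$
z=Q^{-1}(P_e/2).
$$

The main theorem of [1] concerns estimators that are functions of $k$. For sufficiently small $P_e$, it shows that their best redundancy lies between
$$
\frac{z^2}{2m}+o\Big(\frac1m\Big)\qquad\text{and}\qquad b(P_e)\frac{z^2}{2m}+o\Big(\frac1m\Big), \tag{2}
$$
where $b(P_e)\to1$ as $P_e\to0$. The upper bound uses $\hat p=(k+\alpha)/(m+2\alpha)$ with $\alpha\approx z^2/6$, and the factor $b(P_e)$ comes from sources with $p$ of order $1/m$.

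Later work has treated alphabets of size $K$. Mourtada [5] showed that the minimax quantile has order $(K+\ln K\ln(1/P_e))/m$. Van der Hoeven, Olkhovskaia and van Erven [6] independently obtained nearly the same rate. These results hold up to constant factors, so they do not decide between the two sides of (2). To our knowledge the constant at a fixed $P_e$ has remained open.

We determine that constant, together with the next term of the expansion, in Section II. Section III shows that the gap cannot be closed within the class of estimators used in [1]. Section IV solves the large deviations problem posed in the conclusions of [1].

Several ingredients come from statistics. Adding a uniform variable to a count is due to Stevens [7], and taking that variable from the order of the observations is due to Korn [8]. The recursion in our converse is of the same kind as the Push recursion of Asparouhov and Lorden, which computes fixed-width confidence intervals numerically; see Bartroff and Chakraborty [9]. The link between second-order minimax problems and differential inequalities goes back to Levit [10].

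## II. IID Case

Put
$$
\zeta=\frac z{\sqrt{12}},\qquad c^*=\frac76+4\zeta+4\zeta^2=\Big(1+\frac z{\sqrt3}\Big)^2+\frac16 .
$$
Our main result is the following.

**Theorem 1.** *Let $0<P_e\le10^{-3}$. For every $m\ge1$,*
$$
a(m,P_e)\le\frac{z^2}{2m}. \tag{3}
$$
*As $m\to\infty$ with $P_e$ fixed,*
$$
a(m,P_e)=\frac{z^2}{2\,(m+c^*+o(1))}, \tag{4}
$$
*and (4) is attained by deterministic functions of $x^m$. The lower bound in (4) holds for every $P_e\in(0,1)$.*

The proof rests on six lemmas. The first reduces estimation to tests between two sources. The next three bound the error of such tests for all $m$, and the last two give precise expansions when $p$ stays away from $0$ and $1$.

*Reduction to pairs of sources.* For $0\le p_0\le p_1\le1$ let
$$
C(p_0,p_1)=\min_t\max_{i}D(p_i\|t)=\max_{0\le\lambda\le1}\big\{H(\lambda p_0+(1-\lambda)p_1)-\lambda H(p_0)-(1-\lambda)H(p_1)\big\}. \tag{5}
$$
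Here $H$ is the binary entropy, and the equality is the redundancy-capacity theorem [11, Thm. 13.1.1]. The function $C$ is continuous and grows with the interval. We call the minimizing $t$ the *center*. The two divergences agree there, and by convexity $D(p\|t)\le C(p_0,p_1)$ for all $p\in[p_0,p_1]$. An *$a$-pair* is a pair $0<p_0<p_1<1$ with $C(p_0,p_1)=a$.

Let $Y=k+U$, with $U$ independent and uniform on $[0,1)$. Its CDF $F_p(y)$ is nonincreasing in $p$. A function $u:[0,1]\to(0,P_e)$ divides the error between the two tails through
$$
y_-(p)=F_p^{-1}\big(P_e-u(p)\big),\qquad y_+(p)=F_p^{-1}\big(1-u(p)\big).
$$

**Lemma 1.** *Let $a>0$. Suppose that $y_-$ and $y_+$ are nondecreasing and that $y_-(p_1)-y_+(p_0)\ge\Delta\ge0$ for every $a$-pair. Then $a$ is achievable. It is achievable by a deterministic estimator if, in addition, $\Delta\ge1/m$ and*
$$
y_-(p)<1\ \Rightarrow\ C(0,p)\le a,\qquad y_+(p)>m\ \Rightarrow\ C(p,1)\le a. \tag{6}
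$$

*Proof.* An interval $[p_0,p_1]$ with $C>a$ contains an $a$-pair. By monotonicity it also satisfies $y_-(p_1)-y_+(p_0)\ge\Delta$. Hence any two points of the interval
$$
S=\{p:y_-(p)<Y<y_+(p)\}
$$
have $C\le a$. Let $\hat p$ be the center of the closure of $S$, or $1/2$ if $S$ is empty. Then $D(p\|\hat p)\le a$ on $S$, and the true $p$ lies in $S$ with probability $1-P_e$.

For the deterministic estimator, split $[k,k+1)$ into $\binom mk$ equal cells, one for each sequence with $k$ ones. A uniform point in the cell of $x^m$ has the law of $Y$. Now let $S$ consist of those $p$ for which $(y_-(p),y_+(p))$ meets that cell. It contains the true $p$ with probability at least $1-P_e$. For $0<k<m$ the cell has length at most $1/m$, so again any two points of $S$ have $C\le a$. For $k\in\{0,m\}$ this follows from (6). ∎

*Bounds for every $m$.* Fix $0<p_0<p_1<1$. Let $y^*$ solve $1-F_{p_0}(y)=F_{p_1}(y)$, and let $P^*$ be the common value. Define
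$$
B=\sqrt{p_0p_1}+\sqrt{q_0q_1},\qquad \rho=\sqrt{\frac{p_0q_1}{p_1q_0}},\qquad\epsilon=\frac{1-\rho}{1+\rho}.
$$
Then
$$
1-B^2=(\sqrt{p_1q_0}-\sqrt{p_0q_1})^2=\epsilon^2(\sqrt{p_1q_0}+\sqrt{p_0q_1})^2. \tag{7}
$$
Let $\psi$ be uniform on $(-\pi/2,\pi/2)$ and put $W=\cos^2\psi+\epsilon^2\sin^2\psi\le1$. The next lemma sharpens the Bhattacharyya bound. It is a binomial counterpart of Craig's formula for $Q$ [12].

**Lemma 2.** $2P^*\le \mathbb E\big[B^{m/W}\big]$.

*Proof.* Let $j=\lfloor y^*\rfloor$, and choose $\lambda\in(0,1)$ with $\lambda P_{p_0}(j)=(1-\lambda)P_{p_1}(j)$. Then $(1-\lambda)P_{p_1}(k)=\rho^{-2(k-j)}\lambda P_{p_0}(k)$ for all $k$, so
$$
P^*=\lambda\big(1-F_{p_0}(y^*)\big)+(1-\lambda)F_{p_1}(y^*)=\sqrt{\lambda(1-\lambda)}\sum_k\sqrt{P_{p_0}(k)P_{p_1}(k)}\;\rho^{|k-j|}.
$$
Define $\omega\in(-\pi,\pi)$ by $\tan(\omega/2)=\epsilon\tan\psi$. Its density is the Poisson kernel $\frac{1-\rho^2}{2\pi(1-2\rho\cos\omega+\rho^2)}$, so $\mathbb Ee^{in\omega}=\rho^{|n|}$. The binomial theorem gives
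$$
2P^*\le \mathbb E\big|\sqrt{q_0q_1}+\sqrt{p_0p_1}\,e^{i\omega}\big|^m .
$$
By (7), the square of the modulus equals
$$
1-(1-B^2)\Big(\cos^2\frac\omega2+\epsilon^{-2}\sin^2\frac\omega2\Big)=1-\frac{1-B^2}W .
$$
This is at most $B^{2/W}$ by Bernoulli's inequality. ∎

The term $\epsilon^2\sin^2\psi$ in $W$ is the loss in this bound relative to a Gaussian test. It is offset by a gain of the same order.

**Lemma 3.** $C(p_0,p_1)\le\big(1-\frac29\epsilon^2\big)\ln\frac1B$.

*Proof.* For $0<x_0<x_1$, let $G(x_0,x_1)$ be the largest vertical distance between $\gamma\ln\gamma$ and its chord over $[x_0^2,x_1^2]$. Put $\xi=(x_1-x_0)^2/(x_1+x_0)^2$. We first show that
$$
G(x_0,x_1)=\tfrac12(x_1-x_0)^2\big(1-\tfrac29\xi-R(\xi)\big),\qquad 0\le R(\xi)=O(\xi^2). \tag{8}
$$
By homogeneity take $x_{0,1}=1\mp\sqrt\xi$, and let $L=\xi^{-1/2}\operatorname{artanh}\sqrt\xi$. The chord has slope $s=\ln(1-\xi)+(1+\xi)L$ and intercept $-(1-\xi)^2L$. Therefore
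$$
G=e^{s-1}-(1-\xi)^2L=\exp\Big(\sum_{n\ge1}\frac{\xi^n}{n(4n^2-1)}\Big)-1+\frac53\xi-\sum_{n\ge2}\frac{8\xi^n}{(4n^2-1)(2n-3)} .
$$
The exponential has positive Taylor coefficients, begins $1+\frac13\xi+\frac4{45}\xi^2$, and equals $4/e$ at $\xi=1$. Its remaining terms thus total at most $(\frac4e-\frac{64}{45})\xi^3\le0.05\,\xi^3$. The last sum is at least $\frac8{15}\xi^2+\frac8{105}\xi^3$. So $G\le2\xi-\frac49\xi^2$, with a difference of order $\xi^3$. This is (8).

Now write $\sqrt{p_{0,1}}=\sin(\mu\mp\nu)$ with $0<\mu-\nu<\mu+\nu<\pi/2$, and put $\tau=\tan^2\nu$. Then $B=\frac{1-\tau}{1+\tau}$ and $\epsilon=\sin2\nu/\sin2\mu$. By (5) and (8),
$$
\begin{aligned}
C&\le G(\sqrt{p_0},\sqrt{p_1})+G(\sqrt{q_1},\sqrt{q_0})\\
&\le2\sin^2\nu\,\Big[1-\tfrac29\tau\big(\cos^2\mu\cot^2\mu+\sin^2\mu\tan^2\mu\big)\Big]\\
&=\frac{2\tau}{1+\tau}\Big[1+\tfrac23\tau-\tfrac29\epsilon^2(1+\tau)^2\Big]\le2\tau\big(1-\tfrac29\epsilon^2\big).
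\end{aligned}
$$
The equality uses $\cos^2\mu\cot^2\mu+\sin^2\mu\tan^2\mu=4/\sin^22\mu-3$. Finally, $2\tau\le\ln(1/B)$. ∎

**Lemma 4.** *Let $P_e\le10^{-3}$, $c\ge0$ and $a=z^2/(2(m+c))$. Every $a$-pair satisfies*
$$
2P^*\le\big(P_e\,e^{-\epsilon^2/25}\big)^{m/(m+c)} .
$$

*Proof.* Put $x=\epsilon^2$ and $h=9z^2/(9-2x)$. Lemmas 2 and 3 and Jensen's inequality give $2P^*\le\Psi^{m/(m+c)}$, where
$$
\Psi=\mathbb Ee^{-h/(2W)}=P(Z_1^2+xZ_2^2>h).
$$
Here $Z_1,Z_2$ are independent standard Gaussians, and the equality follows from polar coordinates. We must show that $\Psi\le P_ee^{-x/25}$.

Let $V(r)=P(Z_1^2>r)$, so that $V(z^2)=P_e$. For $r\ge0$, Craig's formula reads
$$
V(r)=e^{-r/2-\ell(r)},\qquad e^{-\ell(r)}=\frac2\pi\int_0^\infty\frac{e^{-rs^2/2}}{1+s^2}\,ds .
$$
Thus $\ell$ is increasing and concave, with $\ell(0)=0$. Rescaling $s$ shows that $\sqrt r\,e^{-\ell(r)}$ increases, so $\ell'(r)\le1/(2r)$. With $r_0=Q^{-1}(0.0005)^2$ we have $z^2\ge r_0>10.82$ and $\ell(r_0)=\ln1000-r_0/2<1.5$. By concavity,
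$$
-\ln V(r)\le0.64\,r\qquad(r\ge r_0). \tag{9}
$$

Suppose $x\le5/9$. Let $\lambda=-h^{-1}\ln V(h)\le0.64$. Then $V(r)\le e^{-\lambda r}$ for all $r\le h$, by concavity for $r\ge0$ and trivially for $r<0$. Hence
$$
\Psi=\mathbb E\,V(h-xZ_2^2)\le V(h)(1-1.28x)^{-1/2}.
$$
We have $V(h)\le P_ee^{-(h-z^2)/2}\le P_ee^{-1.2x}$. Also $-\frac12\ln(1-1.28x)\le1.12x$, since the left side is convex and the inequality holds at $0$ and $5/9$. So $\Psi\le P_ee^{-0.08x}$.

Suppose $w=1-x\le4/9$. Then $h>12$ and $1/W\ge1+w\sin^2\psi$. Comparing power series gives $\mathbb Ee^{s\cos2\psi}\le e^{s^2/4}$, so
$$
\Psi\le e^{-h/2}\,\mathbb Ee^{-6w\sin^2\psi}\le e^{-h/2-3w+9w^2/4}\le e^{-h/2-2w}.
$$
Therefore $\ln(P_e/\Psi)\ge z^2\frac x{9-2x}-\ell(z^2)+2w$. This expression increases with $z^2\ge r_0$, because $\frac x{9-2x}\ge\frac5{71}>\frac1{2r_0}$. Bounding the convex function $\frac x{9-2x}$ by its tangent at $x=1$ gives
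$$
\ln\frac{P_e}\Psi\ge10.82\Big(\frac17-\frac{9w}{49}\Big)-1.5+2w>\frac1{25}.\qquad∎
$$

*CLT regime.* In the next two lemmas $P_e\in(0,1)$ and $c>0$ are fixed, $a=z^2/(2(m+c))$, and $m\to\infty$. All estimates are uniform for $p$ in a compact subset of $(0,1)$. Write $v(p)=pq$ and $d(p)=q-p$. With $\{y\}$ the fractional part, let
$$
\Omega(y)=\{y\}^2-\{y\}+\frac16=\sum_{n\ge1}\frac{\cos2\pi ny}{\pi^2n^2}.
$$
This function is Lipschitz, and $|\Omega|\le1/6$.

Let $Tp$ be the point for which $(p,Tp)$ is an $a$-pair, and let $t(p)$ be its center. The signed root of $2D(p\|t)$ is smooth near the diagonal, with nonzero partial derivatives. By the implicit function theorem, $t(p)$ and $Tp$ are smooth in $(p,\eta)$, where $\eta=\sqrt{2a}$, and
$$
Tp=p+2\eta\sqrt{v(p)}+O(\eta^2). \tag{10}
$$
Define $\beta_p(u)=F_{Tp}(F_p^{-1}(1-u))$. By the Neyman–Pearson lemma, this is the least error under $Tp$ of any test, randomized or not, whose error under $p$ is $u$. It is convex and nonincreasing in $u$.

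**Lemma 5.** *Evaluate $v$ and $d$ at $t=t(p)$, and put*
$$
\sigma=\sqrt{mv},\qquad A=cv-\zeta^2+\frac{2-5v}{18},\qquad y_0(p)=mt+\frac12-\frac{d(z^2+1)}6 .
$$
*For bounded $x$ and $u=P_e/2+\phi(z)x/\sigma$,*
$$
u+\beta_p(u)-P_e=\frac{z\phi(z)}{\sigma^2}\Big[x^2+\frac{d}3x+A-\Omega(y_0-x)\Big]+O(m^{-3/2}). \tag{11}
$$
*There are also constants $\kappa\in(0,1]$ and $K$ such that, for large $m$ and all $u\in[0,1]$,*
$$
u+\beta_p(u)-P_e\ge\kappa(u-P_e/2)^2-K/m. \tag{12}
$$

*Proof.* In this paragraph only, evaluate $v,d,\sigma$ at $p$. For integer $y$ and bounded $s=(y-\frac12-mp)/\sigma$, the lattice Edgeworth expansion [13], [14] states that
$$
F_p(y)=\Phi(s)-\phi(s)\Big[\frac{d(s^2-1)}{6\sigma}+\frac{(1-6v)(s^3-3s)-s}{24\sigma^2}+\frac{d^2(s^5-10s^3+15s)}{72\sigma^2}\Big]+O(m^{-3/2}).
$$
Between integers $F_p$ is linear, which adds $s\{y\}(1-\{y\})/(2\sigma^2)$ inside the bracket. We invert this, using $d^2=1-4v$. If $F_p(y)=\Phi(w)$ with $w$ bounded, then
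$$
y=mp+\frac12+\sigma w+\frac{d(w^2-1)}6+\frac w\sigma\Big[\frac{2+7v}{36}-\frac{(1+2v)w^2}{72}-\frac{\Omega(y)}2\Big]+O\Big(\frac1m\Big). \tag{13}
$$

Now evaluate $v,d,\sigma$ at $t$. Solving $D(p\|t)=a$ with the series
$$
D(t+h\|t)=\frac{h^2}{2v}-\frac{d\,h^3}{6v^2}+\frac{(1-3v)h^4}{12v^3}+O(h^5)
$$
gives, up to $O(1/m)$,
$$
mp=mt-\sigma z+\frac{d\,z^2}6+\frac z\sigma\Big[\frac{cv}2+\frac{(1+2v)z^2}{72}\Big],
$$
$$
\sqrt{mv(p)}=\sigma-\frac{d\,z}2-\frac{(1+8v)z^2}{24\sigma},\qquad d(p)=d+\frac{2vz}\sigma .
$$
The same formulas hold for $Tp$ with $z$ replaced by $-z$.

Write $u=Q(z-e_0)$ and $\beta_p(u)=Q(z+e_1)$, and assume $|e_0|\le1$. Then $e_1$ is bounded by the CLT. Let $y=F_p^{-1}(1-u)$. Apply (13) at $p$ with $w=z-e_0$, and at $Tp$ with $w=-z-e_1$. For $i=0,1$ the result is
$$
y=y_0-\sigma e_i+\frac{d\,e_i^2}6+(-1)^i\Big[\frac{d\,ze_i}6+\frac z{2\sigma}\big(A-\Omega(y)\big)\Big]+O\Big(\frac{|e_i|}{\sqrt m}+\frac1m\Big). \tag{14}
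$$
Subtracting the two equations gives first $e_0-e_1=O(m^{-1/2})$, and then
$$
e_0-e_1=O\big(|e_0|m^{-1/2}+m^{-1}\big). \tag{15}
$$

In (11) we have $e_0=x/\sigma+O(1/m)$. Then (14) gives $y=y_0-x+O(m^{-1/2})$ and
$$
e_0-e_1=\frac z{\sigma^2}\Big[\frac d3x+A-\Omega(y)\Big]+O(m^{-3/2}).
$$
Since $u+\beta_p(u)-P_e=\phi(z)(e_0-e_1+ze_0^2)+O(m^{-3/2})$, (11) follows.

For (12), consider $Q(z-e)+Q(z+e)-2Q(z)$. It is even in $e$, strictly increasing for $e>0$, and has positive second derivative at $0$. It is therefore at least $2\kappa e^2$ on $[-1,1]$ for some $\kappa\in(0,1]$. By (15), the left side of (12) is at least $\kappa e_0^2-K/m$ for $|e_0|\le1$, and $|u-P_e/2|\le|e_0|$. That side is also convex in $u$, is $O(1/m)$ at $e_0=0$, and is at least $\kappa$ at $e_0=\pm1$ for large $m$. Hence it is at least $\kappa$ for all remaining $u$. ∎

The oscillating term in (11) has the same order as the quantity we want to compute. The next lemma removes it by a small change in how the error is divided between the tails. The correction is the usual coboundary construction of ergodic theory. For smooth $g$ on $(0,1)$ define
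$$
\mathcal S[g]=\zeta^2-g^2-2vg'+\big(\tfrac76-c\big)v,\qquad f=\frac{g+d/3}{\sqrt v},\qquad\Theta=y_0-\sqrt v\,f,
$$
where from now on $v$ and $d$ are evaluated at $p$.

**Lemma 6.** *Let $\theta:(0,1)\to[0,1]$ be smooth with compact support. There are functions $\chi_m=O(m^{1/5})$, with Lipschitz constant $O(m^{6/5})$ and support within $o(1)$ of that of $\theta$, such that*
$$
u(p)=\frac{P_e}2+\phi(z)\Big(\frac{f(p)}{\sqrt m}+\frac{\chi_m(p)}m\Big)
$$
*satisfies*
$$
P_e-u(Tp)-\beta_p(u(p))=\frac{z\phi(z)}{mv}\Big[\mathcal S[g]+(1-\theta)\,\Omega(\Theta)+o(1)\Big]. \tag{16}
$$

*Proof.* Let $x=\sqrt v f=g+d/3$. Then $2v^{3/2}f'=2vx'-d\,x$, and direct substitution gives
$$
x^2+\frac d3x+A+2v^{3/2}f'=-\mathcal S[g]+o(1).
$$
By (10) and (11), for any $\chi_m=O(m^{1/5})$ the left side of (16) is
$$
\frac{z\phi(z)}{mv}\big[\mathcal S[g]+\Omega(\Theta)+o(1)\big]-\frac{\phi(z)}m\big[\chi_m(Tp)-\chi_m(p)\big].
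$$
Put $h=z\theta\,\Omega(\Theta)/v$ and $J=\lceil m^{1/5}\rceil$. On a compact neighborhood of the support of $\theta$ define
$$
\chi_m(p)=-\sum_{j=0}^{J-1}\Big(1-\frac jJ\Big)h(T^jp),
$$
and set $\chi_m=0$ elsewhere. For $j\le J$ we have $T^jp=p+O(J/\sqrt m)$ and $(T^j)'=1+o(1)$, while $h$ is bounded with Lipschitz constant $O(m)$. This gives the stated properties of $\chi_m$. Moreover,
$$
\chi_m(Tp)-\chi_m(p)=h(p)-\frac1J\sum_{j=1}^Jh(T^jp).
$$
Since $\theta/v$ is smooth, it remains to show that $J^{-1}\sum_{j=1}^J\Omega(\Theta(T^jp))\to0$ uniformly.

If $\varphi(p,\eta)$ is smooth, then $\varphi\circ T-\varphi$ is $\eta$ times a smooth function, whose value at $\eta=0$ is $2\sqrt v\,\partial_p\varphi$. Also $(2\sqrt v\,\partial_p)^3p=-8\sqrt v$, and $\Theta-mt(p)$ is smooth in $(p,\eta)$. For $j\le J$, the third difference of $j\mapsto\Theta(T^jp)$ is therefore
$$
\lambda+O(J/m),\qquad\lambda=-8z^3\sqrt{v(p)/m}.
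$$
Thus $\Theta(T^jp)=\Pi(j)+O(J^4/m)=\Pi(j)+o(1)$ for a cubic polynomial $\Pi$ with $\Pi'''=\lambda$.

Van der Corput's third derivative test [15, Thm. 5.11] gives, for a real cubic with $\Pi'''=\lambda\ne0$ and an integer $n\ne0$,
$$
\frac1J\sum_{j=1}^Je^{2\pi in\Pi(j)}=O\big(|n\lambda|^{1/6}+J^{-1/2}|n\lambda|^{-1/6}\big),
$$
with an absolute constant. For fixed $n$ this is $O(m^{-1/60})$. The Fourier series of $\Omega$ converges absolutely and has no constant term, so the average of $\Omega$ tends to zero. ∎

*Proof of Theorem 1.* For (3), take $u\equiv P_e/2$, so that $y_\pm$ are nondecreasing. Lemma 4 with $c=0$ gives $P^*\le P_e/2$ for every $a$-pair. Hence $y_+(p_0)\le y^*\le y_-(p_1)$, and Lemma 1 applies.

For (4), let $a=z^2/(2(m+c))$. We show that, for large $m$, nothing below $a$ is achievable if $c>c^*$, while $a$ is achievable deterministically if $0<c<c^*$.

*Converse.* Let $P_e\in(0,1)$ and $\mu=(c-c^*)/2>0$. Let $r$ be the maximal solution of
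$$
2vr'=-r^2-\mu v,\qquad r(1/2)=0.
$$
It is decreasing and odd about $1/2$, so it has the sign of $d$. For $p>1/2$ we have $1/r<0$ and $(1/r)'\ge1/(2v)$. Since $1/v$ is not integrable at $1$, the solution exists only on an interval $(p_*,1-p_*)$ with $p_*>0$. It tends to $+\infty$ and $-\infty$ at the two ends. The function $g=\zeta d+r$ satisfies
$$
\mathcal S[g]=(c^*-c)v-2\zeta\, d\, r+\mu v\le-\mu v. \tag{17}
$$

Suppose an estimator achieves some $a'<a$. Consider the points $p_j=T^j(p_*/2)$ that lie in $I=[p_*/2,1-p_*/2]$, and put $u_j=P_{p_j}(\hat p\ge t(p_j))$. The event $D(p_{j+1}\|\hat p)\le a'$ implies $t(p_j)<\hat p<t(p_{j+1})$. By the definition of $\beta_p$,
$$
u_{j+1}\le P_e-\beta_{p_j}(u_j). \tag{18}
$$
With $x_j=u_j-P_e/2$, (12) gives
$$
x_{j+1}\le x_j-\kappa x_j^2+K/m. \tag{19}
$$

We claim that there is a constant $M$, independent of $m$ and of the estimator, such that
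$$
|x_j|\le M/\sqrt m\qquad\text{whenever }p_j\in[p_*,1-p_*]. \tag{20}
$$
Take $M_0$ with $\kappa M_0^2\ge2K$, and consider a run of indices with $|x_j|>M_0/\sqrt m$. Along it $x_{j+1}\le x_j-\kappa x_j^2/2$, so the sign changes at most once. At every other step, $1/x_{j+1}-1/x_j\ge\kappa/3$. As $|1/x_j|<\sqrt m/M_0$, the run has length at most $6\sqrt m/(\kappa M_0)+2$.

Each component of $I\setminus[p_*,1-p_*]$ contains on the order of $\sqrt m$ of the points $p_j$. For large $M_0$, each component therefore contains a point with $|x_j|\le M_0/\sqrt m$. Between these two points there are $O(\sqrt m)$ steps, and by (19) each step raises $x_j$ by at most $K/m$. The left point then bounds $x_j$ from above and the right point bounds it from below. This proves (20).

Choose $s\in(p_*,1/2)$ with $\phi(z)f(s)>M+1$. By symmetry $\phi(z)f(1-s)<-M-1$. Extend $g$ smoothly from a neighborhood of $[s,1-s]$ to $(0,1)$, and apply Lemma 6 with $\theta=1$ on $[s,1-s]$. By (17), for large $m$,
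$$
P_e-\beta_p(u(p))\le u(Tp),\qquad p\in[s,1-s].
$$
At the first $p_j\ge s$, (20) gives $u_j\le u(p_j)$. Since $\beta_p$ is nonincreasing, (18) carries this inequality to the last $p_j\le1-s$. There it gives $x_j<-M/\sqrt m$, contradicting (20).

*Achievability.* Now $P_e\le10^{-3}$, so $\zeta^2>0.9$. Choose $\zeta_1\in(1/3,\zeta)$ with $\frac76+4\zeta_1+4\zeta_1^2\ge c$, and put $s_0=(\zeta^2-\zeta_1^2)/2$. For $g=\gamma(p)d(p)$,
$$
\mathcal S[g]=\zeta^2-\gamma^2-2\,d\,v\gamma'+v\big(\tfrac76+4\gamma+4\gamma^2-c\big).
$$
Choose a smooth $\gamma$ with values in $[-1/3,\zeta_1]$ such that:

- $\gamma=\zeta_1$ wherever $cv\ge s_0/2$;
- $\gamma=-1/3$ near $0$ and near $1$;
- $|v\gamma'|\le s_0/4$ everywhere.

This is possible because $1/v$ is not integrable at either end. Then $f$ has compact support and $\mathcal S[g]\ge s_0$. Outside the support of $f$,
$$
\mathcal S[g]\ge\zeta^2-\tfrac19-\tfrac{s_0}2\ge\tfrac34\big(\zeta^2-\tfrac19\big)>\tfrac12 .
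$$
Take $u$ from Lemma 6, with $\theta=1$ on the support of $f$, and set $u(0)=u(1)=P_e/2$. The bracket in (16) is then at least $\min(s_0,1/3)-o(1)$. Fix a small $\delta>0$ such that $\theta$ is supported in $(3\delta,1-3\delta)$. We verify the hypotheses of Lemma 1, with $\Delta=1/m$, for large $m$.

First consider monotonicity. Outside $[2\delta,1-2\delta]$ the function $u$ is constant. On $[\delta,1-\delta]$, the quantity $-\partial_pF_p(y)$ is $m$ times a convex combination of the Binomial$(m-1,p)$ probabilities of $\lfloor y\rfloor-1$ and $\lfloor y\rfloor$. For $y=mp+O(\sqrt m)$ it is therefore at least a constant times $\sqrt m$. The Lipschitz constant of $u$ is only $O(m^{1/5})$, so $y_\pm$ are nondecreasing.

Next take an $a$-pair with $p_0\in[\delta,1-\delta]$. The left side of (16) at $p_0$ equals $F_{p_1}(y_-(p_1))-F_{p_1}(y_+(p_0))$, and it is at least a positive constant times $1/m$. The density of $Y$ under $p_1$ is $O(m^{-1/2})$. Hence $y_-(p_1)-y_+(p_0)\ge1/m$.

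Any other $a$-pair has $p_1<2\delta$ or $q_0<\delta$, and $u=P_e/2$ at both of its points. By (7) and Lemma 3,
$$
\epsilon^2\ge\frac{1-B^2}{4p_1q_0}\ge\frac{1-e^{-2a}}{8\delta}\ge\frac{z^2}{9\delta m}.
$$
Lemma 4 now gives
$$
\ln\frac{P_e}{2P^*}\ge\frac1{m+c}\Big(\frac{z^2}{225\,\delta}-c\ln\frac1{P_e}\Big).
$$
If $\delta$ was chosen small enough, it follows that $P^*\le P_e/2-1/m$. The density of $Y$ is at most $1$, so $y_+(p_0)\le y^*\le y_-(p_1)-1/m$.

Finally we check (6). If $y_-(p)<1$, then $q^m>P_e-u(p)>P_e/3$. Lemma 3, extended by continuity to $p_0=0$, and (9) give
$$
C(0,p)\le\frac12\ln\frac1q\le\frac{\ln3+0.64z^2}{2m}\le\frac{0.75z^2}{2m}\le a .
$$
The second half of (6) is symmetric. Lemma 1 completes the proof. ∎

Theorem 1 can be read as a statement about training length. As the target $a$ tends to zero, the smallest $m$ with $a(m,P_e)\le a$ is $\lceil z^2/(2a)-c^*+o(1)\rceil$. The benchmark of [1] for beating a universal coder on sequences of length $l$ is $a=\ln l/(2l)$, which gives
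$$
m=\Big\lceil z^2\frac l{\ln l}-c^*+o(1)\Big\rceil .
$$
For $P_e=10^{-6}$ the constants are $z^2\approx23.93$ and $c^*\approx14.79$. In comparison, the bounds (2) leave an uncertainty proportional to $l/\ln l$.

## III. Estimators Based on the Count

The estimators of Theorem 1 use either a random number or the order of the training symbols. This is unavoidable, even though $k$ is a sufficient statistic. Let $a_{\rm cnt}(m,P_e)$ be defined like $a(m,P_e)$, but over deterministic functions of $k$.

**Theorem 2.** *For every $P_e\in(0,1)$,*
$$
\liminf_{m\to\infty}m\,a_{\rm cnt}(m,P_e)>\frac{z^2}2 .
$$

*Proof.* Suppose not. Along a subsequence there are then estimators $\hat p_m(k)$ achieving values $a_m$ with $\limsup ma_m\le z^2/2$. We may assume that $m\hat p_m(k)\to\kappa_k\in[0,\infty]$ for every $k$. Let $\Lambda(\gamma,\kappa)=\gamma\ln(\gamma/\kappa)-\gamma+\kappa\ge0$, with value $\infty$ for $\kappa\in\{0,\infty\}$, and define
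$$
\mathcal A(x)=\{k:\Lambda(x^2,\kappa_k)\le z^2/2\},\qquad x>0.
$$
We have $mD(x^2/m\,\|\,\hat p)\ge\Lambda(x^2,m\hat p)$. By Fatou's lemma, $\mathcal A(x)$ has probability at least $1-P_e$ under the Poisson law $\pi_x$ with mean $x^2$.

Let $x$ be large, put $s_k=(k-x^2)/x$, and keep only the part $\mathcal A'(x)$ of $\mathcal A(x)$ in the window $|s_k|\le(\ln x)^{2/3}$. By the Chernoff bound this discards probability $o(1/x)$. For $\vartheta\in\{0,1\}$ we claim that
$$
N_\vartheta(x):=\sum_{k\in\mathcal A'(x)}\Big(1-\frac{\vartheta s_k}x\Big)\ge2zx-o(1). \tag{21}
$$
Stirling's formula gives, uniformly in the window,
$$
\pi_x(k)-\frac{\phi(z)}x\Big(1-\frac{\vartheta s_k}x\Big)=\frac{\phi(s_k)-\phi(z)}x+\frac{w(s_k)}{x^2}+O(x^{-3}),
$$
where $w(s)=\phi(s)(s^3-3s)/6+\vartheta\phi(z)s$ is odd. The right side has the sign of $z-|s_k|$, except for $O(1)$ terms of size $O(x^{-2})$. The sum of its positive parts is therefore
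$$
\frac1x\sum_{|s_k|\le z}\big(\phi(s_k)-\phi(z)\big)+\frac1{x^2}\sum_{|s_k|\le z}w(s_k)+O(x^{-2})=1-P_e-2z\phi(z)+O(x^{-2}).
$$
Here the first Riemann sum has error $O(x^{-2})$ because its integrand vanishes at $\pm z$, and $\sum w(s_k)=O(1)$ because $w$ is odd. The sum over $\mathcal A'(x)$ cannot exceed the sum of the positive parts, and it is at least $1-P_e-o(1/x)-\phi(z)N_\vartheta/x$. This proves (21).

Since $N_0$ is an integer, (21) improves to $N_0\ge2zx+\|2zx\|-o(1)$, where $\|\cdot\|$ is the distance to the nearest integer. Convexity gives $k^{-1/2}\ge x^{-1}(1-s_k/(2x))$, so
$$
\sum_{k\in\mathcal A'(x)}k^{-1/2}\ge\frac{N_0+N_1}{2x}\ge2z+\frac{\|2zx\|-o(1)}{2x}.
$$
The function $\|\cdot\|$ has mean $1/4$. For a large fixed $X_0$ and $X\to\infty$ we get
$$
\int_{X_0}^X\sum_{k\in\mathcal A'(x)}k^{-1/2}\,dx\ge2zX+\Big(\frac18-o(1)\Big)\ln X. \tag{22}
$$

Now fix $k$ and suppose $k\in\mathcal A'(x_0)\cap\mathcal A'(x_1)$ with $x_0<x_1$. The function $\Lambda(\cdot,\kappa_k)$ is nonnegative and differs from $\gamma\ln\gamma$ by an affine function, so $G(x_0,x_1)\le z^2/2$. Both points are $\sqrt k+O(\ln k)$. Hence (8) gives first $x_1-x_0=O(1)$, and then $x_1-x_0\le z+O(1/k)$. Exchanging sum and integral, the left side of (22) is at most
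$$
\sum_{1\le k\le X^2+X(\ln X)^{2/3}}\frac{z+O(1/k)}{\sqrt k}\le2zX+O\big((\ln X)^{2/3}\big).
$$
This contradicts (22). ∎

So the factor $b(P_e)$ in (2) exceeds $1$ for every $P_e$. Neither a different $\alpha$ nor any other function of $k$ can bring it down to $1$.

## IV. Extension to Large Deviations

We now fix $a$ and ask how fast the error probability can decrease. Let $E(m,a)$ be the infimum of the left side of (1) over all estimators. For $a\ge\ln2$, the choice $\hat p=1/2$ gives $E(m,a)=0$.

**Theorem 3.** *Let $0<a<\ln2$, and define $s\in(0,1/2)$ by $H(s)=\ln2-a$. Then $E(m,a)\le(4s(1-s))^{m/2}$ for every $m$, and*
$$
\lim_{m\to\infty}-\frac1m\ln E(m,a)=\frac12\ln\frac1{4s(1-s)} .
$$

*Proof.* We use an inequality between capacity and the Bhattacharyya coefficient that is known for symmetric channels [16]. The following argument needs no symmetry.

Write $H(\lambda)=\mathcal H(b)$, where $b=2\sqrt{\lambda(1-\lambda)}$. For $b=1/\cosh\xi$ we have $\mathcal H'(b)=\xi/\sinh\xi$, so $\mathcal H$ is increasing and convex. The expression maximized in (5) is the entropy of the prior $(\lambda,1-\lambda)$ on $\{p_0,p_1\}$ minus the mean entropy of the posterior after one symbol. The posterior value of $b$ has mean $bB$. By Jensen's inequality the expression is at most $\mathcal H(b)-\mathcal H(bB)$, which increases with $b$. Thus
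$$
C(p_0,p_1)\le\ln2-\mathcal H(B).
$$
Every $a$-pair therefore has $B\le2\sqrt{s(1-s)}$, and Lemma 2 gives $2P^*\le B^m\le(4s(1-s))^{m/2}$. Lemma 1, with this value as $P_e$ and $u\equiv P_e/2$, proves the upper bound.

For the converse take $0<s'<s$. Then $D(s'\|1/2)>a$, so success at $p=s'$ requires $\hat p<1/2$, and success at $p=1-s'$ requires $\hat p>1/2$. Hence $E(m,a)$ is at least the Bayes error between these two sources, which is at least $P_{s'}(k>m/2)$. By Cramér's theorem the exponent of this probability is $D(1/2\,\|\,s')=-\frac12\ln(4s'(1-s'))$. Let $s'\to s$. ∎

## V. Conclusions

For binary IID sources and $P_e\le10^{-3}$, the training needed to reach a small redundancy $a$ is $z^2/(2a)-c^*+o(1)$ samples, up to rounding. With randomized training, $\lceil z^2/(2a)\rceil$ samples always suffice. The extra factor in the earlier upper bound comes from requiring the estimate to be a function of the count.

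The threshold $10^{-3}$ arises from the estimates in Lemma 4, and we do not claim that it is the largest possible. For larger $P_e$ we have proved only the lower bound in (4). The gap between the bounds of [1] for Markov chains is not addressed here. Our reduction to pairs of sources uses the ordering of a single parameter, so that case needs a different argument.
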